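# Levitin–Polyak Well-posedness for Vector Quasi-equilibrium Problems with One Polynomial Constraint: Degree Thresholds and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector quasi-equilibrium problems on $\mathbb R^n$ whose functional constraint is one feasible polynomial inequality. We ask when type I Levitin–Polyak well-posedness implies generalized type I well-posedness for every problem with the given constraint. All constraints of degree at most $d$ have this property if and only if $n=1$, $d\le2$, or $(n,d)=(2,3)$. For rational coefficients, with $n$ part of the input, recognizing the property is $\forall\mathbb R$-complete for $d=3$ and $\forall\exists\mathbb R$-complete for each fixed $d\ge4$. The same completeness results hold for the existence of a global Hölder error bound.

## 1. Introduction

Well-posedness in the sense of Tykhonov [1] asks that feasible minimizing sequences converge. Levitin and Polyak [2] also admitted sequences whose distance from the feasible set $X_0$ tends to zero. When $X_0$ is described by a functional constraint $g(x)\in K$, a penalty method controls only the residual $d(g(x),K)$, and this led to the generalized notions of [3, 4]. Peng, Wang and Wu [5] developed both versions for vector quasi-equilibrium problems, with separate criteria for each. The two lists of criteria are needed because a small residual need not mean a small distance.

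A constraint for which it does is called *correct*, following [2]. Correctness is implied by a global Hölder error bound. Such bounds are known for one quadratic polynomial [6], for one convex polynomial [7], and for polynomials that are convenient and nondegenerate at infinity [8]. Hà [8] also characterized them by the absence of two kinds of sequences. On the computational side, Ahmadi and Zhang showed that testing attainment of the infimum of a quartic is NP-hard [9], whereas local minima of cubics can be recognized in polynomial time [10]. Completeness results at the second level of the theory of the reals, including one for the Hausdorff distance, appear in [11, 12, 13]. To our knowledge, the complexity of correctness and of global Hölder error bounds has not been determined.

In this paper we determine how far the type I results of [5] can be upgraded to the generalized type when the constraint is one polynomial inequality on $\mathbb R^n$. The upgrade is valid for every problem exactly when the constraint is correct (Theorem 3.1). The answer then depends on the degree as follows (Theorems 3.2, 4.1 and 4.2).

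| Degree at most | Least $n$ admitting an incorrect constraint | Deciding correctness |
|---|---|---|
| $2$ | none (known, see [6]) | always correct if feasible |
| $3$ | $3$ | $\forall\mathbb R$-complete |
| fixed $d\ge4$ | $2$ | $\forall\exists\mathbb R$-complete |

The cubic case is the main one. Its upper bound comes from a pointwise test that removes a quantifier alternation (Theorem 3.3), and its lower bound uses harmonic cubic terms. We also show that, for affine vector variational inequalities with one cubic constraint, generalized well-posedness is $\forall\mathbb R$-complete even when type I well-posedness and uniqueness are given (Theorem 4.3).

## 2. Preliminaries

We use the setting of [5] with $X=X_1=\mathbb R^n$ and $K=(-\infty,0]$. The function $g:\mathbb R^n\to\mathbb R$ is a polynomial, $g_+=\max\{g,0\}$, and $X_0=\{g\le0\}$. Except when $g$ is the input of a decision problem, we assume $X_0\ne\emptyset$. Norms are Euclidean, and $B(x,r)$ is a closed ball.

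Let $Y$ be a locally convex space. For each $x$, let $C(x)\subset Y$ be a pointed closed convex cone, and let $e$ be a continuous map with $e(x)\in\operatorname{int}C(x)$. Given $f:\mathbb R^n\times\mathbb R^n\to Y$ and a set-valued map $S$ on $\mathbb R^n$ with nonempty values, problem (VQEP) is to find $x\in X_0$ with
$$x\in S(x),\qquad f(x,y)\notin-\operatorname{int}C(x)\quad\forall y\in S(x).$$
Its solution set is denoted by $\Omega$.

**Definition 2.1** ([5]). Suppose that $0\le\varepsilon_k\to0$ and
$$x_k\in S(x_k),\qquad f(x_k,y)+\varepsilon_ke(x_k)\notin-\operatorname{int}C(x_k)\quad\forall y\in S(x_k).\tag{2.1}$$
The sequence $\{x_k\}$ is of *type I* if $d(x_k,X_0)\le\varepsilon_k$, and of *generalized type I* if $g_+(x_k)\le\varepsilon_k$. It is of the corresponding *type II* if, in addition,
$$f(x_k,y_k)-\varepsilon_ke(x_k)\in-C(x_k)\quad\text{for some }y_k\in S(x_k).\tag{2.2}$$
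(VQEP) is *Levitin–Polyak (LP) well-posed* of a given type if $\Omega\neq\emptyset$ and every sequence of that type has a subsequence converging to a point of $\Omega$.

**Definition 2.2.** (i) The constraint $g$ is *correct* if $g_+(x_k)\to0$ implies $d(x_k,X_0)\to0$.

(ii) It has a *global Hölder error bound* if there are $c,\alpha,\beta>0$ such that $d(x,X_0)\le c\,(g_+(x)^\alpha+g_+(x)^\beta)$ for all $x$.

(iii) A sequence $\{x_k\}$ is *bad* if $g(x_k)\to0$ and, for some fixed $\delta>0$, $g>0$ on every ball $B(x_k,\delta)$.

**Remark 2.1.** (i) The constraint is correct if and only if it has no bad sequence. A bad sequence satisfies $|x_k|\to\infty$, since a cluster point would be a zero of $g$ inside one of the balls.

(ii) By Hà's theorem [8], $g$ has a global Hölder error bound if and only if it is correct and $d(\cdot,X_0)$ is bounded on every set $\{g\le M\}$. Indeed, under these conditions the nondecreasing semialgebraic function $t\mapsto\sup\{d(x,X_0):g(x)\le t\}$ is finite and tends to $0$ as $t\downarrow0$. It therefore has power bounds at $0$ and at infinity.

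The classes $\exists\mathbb R$, $\forall\mathbb R$, $\exists\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems that are polynomial-time many-one reducible to the truth of first-order sentences over the ordered field $\mathbb R$ with the indicated quantifier blocks. One has $\mathrm{coNP}\subset\forall\mathbb R$ and $\Pi_2^p\subset\forall\exists\mathbb R$. We use three published facts.

**(F1)** It is $\exists\mathbb R$-hard to decide whether given rational quadratic forms $q_1,\dots,q_m$ are simultaneously negative at some point. This follows from Mnëv's theorem [14] (see [15]): it is $\exists\mathbb R$-hard to decide whether there are planar points $p_i$ with prescribed nonzero signs of all $\det(p_j-p_i,p_k-p_i)$.

**(F2)** For integer polynomials $p$ of degree at most a suitable absolute constant, deciding $\exists y\in[0,1]^{N}:p(y)=0$ is $\exists\mathbb R$-complete, and deciding
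$$\forall x\in[0,1]^N\ \exists y\in[0,1]^{N'}:\ p(x,y)=0\tag{2.3}$$
is $\forall\exists\mathbb R$-complete [13].

**(F3)** Consider a formula of length $\ell$ with two free variables, at most two quantifier blocks, and integer polynomials of bounded degree. It is equivalent to a quantifier-free formula whose integer polynomials have degree at most $D$ and coefficients of absolute value at most $2^D$. Here $D=2^\nu$, where $\nu\geq1$ is a fixed polynomial in $\ell$ [16, Theorem 14.16].

## 3. Criteria and characterizations for correct constraints

We first relate correctness to the four types of well-posedness.

**Theorem 3.1.** *The following are equivalent.*

*(i) The constraint $g$ is correct.*

*(ii) Every type I LP well-posed (VQEP) with constraint $g$ is generalized type I LP well-posed.*

*(iii) Every type II LP well-posed (VQEP) with constraint $g$ is generalized type II LP well-posed.*

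*Proof.* Conditions (2.1) and (2.2) persist when $\varepsilon_k$ is increased. Under (i), replacing $\varepsilon_k$ by $\max\{\varepsilon_k,d(x_k,X_0)\}$ shows that a sequence of generalized type I or II is of the corresponding ordinary type. This gives (ii) and (iii).

Conversely, let $\{x_k\}$ be bad with radius $\delta$. Choose $x^*\in X_0$ and put $A=\{x^*\}\cup\{x:d(x,X_0)\ge\delta\}$. Take
$$Y=\mathbb R,\quad C(x)=\mathbb R_+,\quad e=1,\quad S(x)=B(x,1),\quad f(x,y)=d(x,A)(y_1-x_1).$$
At a point $x$ with tolerance $\varepsilon$, condition (2.1) says that $d(x,A)\le\varepsilon$, and (2.2) holds with $y=x$. Thus $\Omega=\{x^*\}$, and every sequence of type I or II converges to $x^*$. However, $\{x_k\}\subset A$ is of both generalized types and has no cluster point. ∎

The next example shows that the implication can fail with a cubic constraint and otherwise affine data. Its polynomial is, up to a constant and a linear change of variables, the familiar example $x^2y+xz$ from the theory of singularities at infinity (cf. [17]).

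By an *affine vector variational inequality* we mean (VQEP) with
$$Y=\mathbb R^m,\quad C(x)=\mathbb R^m_+,\quad e=(1,\dots,1),\quad S(x)=\mathbb R^n,\quad f(x,y)=(\langle F_i(x),y-x\rangle)_i,$$
where the maps $F_i:\mathbb R^n\to\mathbb R^n$ are affine. By homogeneity in $y-x$ and Gordan's theorem, (2.1) holds, for any tolerance, exactly on the closed set
$$E=\{x:0\in\operatorname{conv}\{F_i(x)\}_i\}.\tag{3.1}$$
Condition (2.2) is automatic, and $\Omega=E\cap X_0$.

**Example 3.1.** On $\mathbb R^3$ let
$$g^\circ(x)=x_1^2x_2-2x_1x_3+1=(x_1x_3-1)^2+(x_2-x_3^2)x_1^2.$$
Its feasible set $X_0^\circ$ is contained in $\{x_2\le x_3^2\}$. Write $l(x)=x_3+1-x_1$ and
$$F_\lambda(x)=\big(x_1-\lambda,\ \lambda x_2-l(x),\ \lambda l(x)-1\big).$$
Consider the problem with the two criteria $F_0$ and $F_1$. Since $F_\lambda=(1-\lambda)F_0+\lambda F_1$, the set $E$ is the curve
$$\gamma(\lambda)=(\lambda,\ \lambda^{-2},\ \lambda^{-1}-1+\lambda),\qquad0<\lambda\le1.$$
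We have $g^\circ(\gamma(\lambda))=2\lambda(1-\lambda)$, so $\Omega=\{\gamma(1)\}$.

If $\lambda\le1/4$, every $x\in B(\gamma(\lambda),1/4)$ satisfies
$$x_3^2\le(\lambda^{-1}-\tfrac12)^2<\lambda^{-2}-\tfrac14\le x_2.$$
By compactness of $[1/4,1]$, the condition $d(\gamma(\lambda_k),X_0^\circ)\to0$ therefore forces $\lambda_k\to1$. So the problem is type I LP well-posed. The bad sequence $\gamma(1/k)$, $k\geq4$, shows that it is not well-posed of either generalized type.

For the positive results we need to move a bad sequence to points with small gradient.

**Lemma 3.1.** *For each $n$ there is $\tau\ge2$ with the following property. If $\deg g\le3$ and $g>0$ on $B(x_0,\rho)$, then some $x\in B(x_0,\rho/2)$ satisfies*
$$g(x)\le g(x_0),\qquad\rho|\nabla g(x)|\le\tau g(x).$$

*Proof.* Normalize $x_0=0$, $\rho=1$ and $g(0)=1$. Suppose that every $\tau\ge2$ admits a counterexample. The pairs $(\tau,g)$ that are counterexamples form a semialgebraic set. Hence we may choose a counterexample $g_\tau$ depending semialgebraically on $\tau$.

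Let $x$ minimize $\log g_\tau(x)+\tau|x|$ on $B(0,1/2)$. Then $g_\tau(x)\le\exp(-\tau|x|)\le1$. If $x$ were interior, we would have $|\nabla g_\tau(x)|\le\tau g_\tau(x)$, contrary to the choice of $g_\tau$. Thus $|x|=1/2$, and
$$0<\min_{B(0,1/2)}g_\tau\le\exp(-\tau/2).$$
This is impossible, because a positive semialgebraic function of $\tau$ is eventually bounded below by a power of $\tau$. ∎

**Theorem 3.2.** *Every polynomial of degree at most $d$ on $\mathbb R^n$ with $X_0\ne\emptyset$ is correct if and only if $n=1$, $d\le2$, or $(n,d)=(2,3)$.*

*Proof.* Example 3.1 gives an incorrect cubic on $\mathbb R^3$. On $\mathbb R^2$, the quartic $x^2(x-1)^2+(xy-1)^2$, a variant of a classical example, has $X_0=\{(1,1)\}$ and the bad sequence $(1/k,k)$, $k\ge2$. Adding unused variables proves necessity.

For sufficiency, suppose there is a bad sequence. If $n=1$, this contradicts Remark 2.1(i). In the other cases $\deg g\le3$, and Lemma 3.1 provides a bad sequence $\{p_k\}$ with $\nabla g(p_k)\to0$.

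Let $\deg g\le2$. The affine map $\nabla g$ has closed range, so its zero set $L$ is nonempty, and $d(p_k,L)\to0$. On $L$ the function $g$ has a constant value $c$, and $g(p_k)-c=O(d(p_k,L)^2)$. Hence $c=0$ and $L\subset X_0$, a contradiction.

Let $n=2$ and $\deg g=3$, and let $g_3$ be the cubic part of $g$. A cluster point $v$ of $p_k/|p_k|$ satisfies $\nabla g_3(v)=0$. In coordinates with $v=(0,1)$, the form $g_3$ is divisible by $x^2$. After a further linear change, $g_3=x^2y$ or $g_3=x^3$. Invertible affine changes preserve bad sequences and the condition $\nabla g(p_k)\to0$. Below, limits are taken along $p_k=(x,y)$.

In the first case a translation gives $g=x^2y+ay^2+bx+cy+c_0$, so
$$2xy+b\to0,\qquad x^2+2ay+c\to0.$$
If $a\ne0$, eliminating $y$ shows that $x$, and then $y$, is bounded, which is impossible. Thus $a=0$, $x$ is bounded and $|y|\to\infty$. It follows that $x\to0$, $c=0$ and $g(p_k)\to c_0$. Hence $c_0=0$. But then $g$ vanishes on the line $x=0$, which $p_k$ approaches, a contradiction.

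In the second case $g=p(x)+axy+by^2+cy$, where $\deg p=3$, and
$$p'(x)+ay\to0,\qquad ax+2by+c\to0.$$
If $b\ne0$, then $y=O(1+|x|)$, and the first relation bounds $x$. If $b=0\neq a$, the second relation bounds $x$ and the first bounds $y$. Both are impossible. Hence $a=b=c=0$, and we are back in the case $n=1$. ∎

The definition of a bad sequence quantifies over all points of a ball. For cubics this can be replaced by a test at one point. Let $\deg g\le3$, and let $g_3$ be its homogeneous part of degree three.

**Definition 3.1.** Let $r>0$. A point $x$ is *$r$-flat* if $g(x)>0$, $r|\nabla g(x)|\le g(x)$, and there are orthonormal coordinates in which
$$\tfrac12\langle\nabla^2g(x)h,h\rangle+\frac{g(x)}{r^2}|h|^2=\sum_i\lambda_ih_i^2,\qquad\lambda_1\ge\dots\ge\lambda_n\ge0,\tag{3.2}$$
$$g_3(h)=\sum_{i\le j\le k}c_{ijk}h_ih_jh_k,\qquad r^2c_{ijk}^2\le\lambda_i\lambda_j.\tag{3.3}$$

An $r$-flat point is $r'$-flat for $0<r'\le r$. Condition (3.3) involves the two largest of the three eigenvalues. It is a quantitative form of the third-order condition of [10], which requires $\nabla g_3$ to vanish on the kernel of the Hessian at a local minimum.

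**Lemma 3.2.** *For each $n$ there is $\kappa>0$ such that the following hold whenever $\deg g\le3$.*

*(i) If $x$ is $r$-flat, then $g>0$ on $B(x,\kappa r)$.*

*(ii) If $g>0$ on $B(x_0,r)$, then there is a $\kappa r$-flat point $x$ with $g(x)\le g(x_0)$.*

*Proof.* (i) Let $P$ be the form (3.2). Each monomial in (3.3) has absolute value at most $P(h)|h|/r$. For $|h|\le r/(2n^3)$, Taylor's formula gives
$$g(x+h)\ge g(x)\Big(1-\frac{|h|}r-\frac{|h|^2}{r^2}\Big)+P(h)\Big(1-\frac{n^3|h|}r\Big)\ge\frac{g(x)}4.$$

(ii) Take $x$ from Lemma 3.1 and put $\rho=r/\tau$. Then $g>0$ on $B(x,\rho)$ and $\rho|\nabla g(x)|\le g(x)$. Let
$$Q(h)=\tfrac12\langle\nabla^2g(x)h,h\rangle,\qquad P(h)=Q(h)+2g(x)|h|^2/\rho^2.$$
For $|h|=\rho$, the inequalities $g(x\pm h)>0$ give
$$|\langle\nabla g(x),h\rangle+g_3(h)|<g(x)+Q(h).$$
Hence $P$ is positive definite and, by homogeneity,
$$|g_3(h)|\le|h|P(h)/\rho\qquad\forall h.\tag{3.4}$$

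Choose orthonormal coordinates with $P(h)=\sum\mu_ih_i^2$ and $\mu_1\ge\dots\ge\mu_n>0$. Fix $i\le j\le k$, and consider the box
$$|h_l|\le\beta_l:=\min\{1,\sqrt{\mu_k/\mu_l}\},\qquad l=1,\dots,n.$$
On it $|h|\le\sqrt n$ and $P(h)\le n\mu_k$. By equivalence of norms, each coefficient of a cubic form is bounded in absolute value by a constant $\Gamma_n$ times its maximum modulus on $[-1,1]^n$. Rescaling the box and using (3.4), we obtain
$$|c_{ijk}|\,\beta_i\beta_j\beta_k\le\Gamma_nn^{3/2}\mu_k/\rho.$$
Since $\beta_i\beta_j\beta_k=\mu_k/\sqrt{\mu_i\mu_j}$, this says that $|c_{ijk}|\le\Gamma_nn^{3/2}\sqrt{\mu_i\mu_j}/\rho$.

Put $r'=\rho/\max\{2,\Gamma_nn^{3/2}\}$. The form (3.2) with radius $r'$ differs from $P$ by a positive multiple of $|h|^2$. It is therefore diagonal in the same coordinates, with ordered eigenvalues $\lambda_i\ge\mu_i$. Thus $x$ is $r'$-flat. Taking the smaller of the constants in (i) and (ii) gives $\kappa$. ∎

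**Theorem 3.3.** *Let $\deg g\le3$.*

*(i) The constraint $g$ is incorrect if and only if, for some $r>0$, there are $r$-flat points with arbitrarily small values of $g$.*

*(ii) The function $d(\cdot,X_0)$ is unbounded on $\{g\le M\}$ if and only if this set contains an $r$-flat point for every $r>0$.*

*Proof.* Apply the two parts of Lemma 3.2, with a fixed radius for (i) and with radii tending to infinity for (ii). ∎

## 4. Lower bounds for criteria of generalized LP well-posedness

Fix $d$. The input of the problems $\mathrm{COR}_d$ and $\mathrm{HEB}_d$ is a rational polynomial $g$ of degree at most $d$ in any number of variables. Problem $\mathrm{COR}_d$ asks whether $X_0\ne\emptyset$ and $g$ is correct. Problem $\mathrm{HEB}_d$ asks whether $X_0\ne\emptyset$ and $g$ has a global Hölder error bound.

We begin with the upper bounds. The next lemma is a two-parameter form of the elimination of infinitesimal quantifiers in [11, 12].

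**Lemma 4.1.** *Let $\Psi(M,R)$ be a formula as in (F3) with prefix $\exists$ or $\exists\forall$. Assume that, on $[1,\infty)^2$, its truth persists when $M$ increases or $R$ decreases. Then the statement*
$$\exists M\ge1\ \forall R\ge1:\ \Psi(M,R)\tag{4.1}$$
*can be converted in polynomial time into an equivalent sentence with the same prefix as $\Psi$.*

*Proof.* Let $D=2^\nu$ be given by (F3), and put
$$U=\{(M,R):M\ge2^{D+2},\ R\ge M^{D+2}\}.$$
Write a nonzero polynomial of the quantifier-free formula as $\sum_ia_i(M)R^i$. On $U$, each nonzero $a_i$ has the sign of its leading coefficient and satisfies $1/2\le|a_i(M)|\le M^{D+1}/2$. Since $R-1>M^{D+1}$, the highest term in $R$ determines the sign of the sum. Hence $\Psi$ has a constant truth value on $U$. By monotonicity, this is the truth value of (4.1).

The point $(2^{2^{\nu+1}},2^{2^{2\nu+2}})$ lies in $U$. It can be defined by repeated squaring with $O(\nu)$ additional existential variables. ∎

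**Proposition 4.1.** *$\mathrm{COR}_d$ and $\mathrm{HEB}_d$ belong to $\forall\exists\mathbb R$ for every fixed $d$, and to $\forall\mathbb R$ for $d=3$.*

*Proof.* Let $A(x,r)$ be the universal formula "$g>0$ on $B(x,r)$". Assume $X_0\ne\emptyset$. Incorrectness is (4.1) with
$$\Psi_1(M,R):\quad\exists x\ \big[g(x)\le1/R\ \wedge\ A(x,1/M)\big].$$
Unboundedness of $d(\cdot,X_0)$ on some sublevel set is (4.1) with
$$\Psi_2(M,R):\quad\exists x\ \big[g(x)\le M\ \wedge\ A(x,R)\big].$$
Nonemptiness of $X_0$ is an existential statement. Lemma 4.1 and Remark 2.1(ii) now give the first assertion.

For $d=3$, Theorem 3.3 allows us to replace $A(x,r)$ by "$x$ is $r$-flat", and monotonicity is preserved. Flatness has an existential description of polynomial size and bounded degree: quantify the $\lambda_i$ and an orthogonal matrix, and express each $c_{ijk}$ as a cubic polynomial in the entries of that matrix. Finally, $X_0\neq\emptyset$ is automatic if $\deg g=3$, and is decidable in polynomial time by linear algebra if $\deg g\le2$. ∎

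**Theorem 4.1.** *$\mathrm{COR}_3$ and $\mathrm{HEB}_3$ are $\forall\mathbb R$-complete.*

*Proof.* Let $q_1,\dots,q_m$, $m\geq1$, be quadratic forms on $\mathbb R^N$ as in (F1). After multiplication by positive rationals, we may assume that $|q_j(v)|\le|v|^2/2$. Define real symmetric matrices $P_j$ by $v^{\mathsf T}P_jv=|v|^2+q_j(v)$.

The variables of our cubic are $t\in\mathbb R$, $b,u\in\mathbb R^N$, and $z_j=(s_j,w_j)\in\mathbb C\times\mathbb C^N$ for $1\le j\le m$. Each complex variable stands for two real variables. For fixed $(t,b)$ define the Hermitian forms
$$Q_j(s,w)=|s|^2-2\operatorname{Re}(\bar s\,b^{\mathsf T}P_jw)+t\,w^*P_jw,$$
and put
$$g=1-2\langle b,u\rangle+t|u|^2+\sum_{j=1}^m\big(Q_j(z_j)+\operatorname{Re}s_j^3\big).\tag{4.2}$$
This is a real cubic with rational coefficients, computable in polynomial time. For $t>0$, completing squares gives
$$1-2\langle b,u\rangle+t|u|^2\ge1-\frac{|b|^2}t,\qquad Q_j(s,w)\ge\Big(1-\frac{b^{\mathsf T}P_jb}t\Big)|s|^2,\tag{4.3}$$
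with equality at $u=b/t$ and $w=sb/t$, respectively. We show that $g$ is incorrect if and only if the $q_j$ are simultaneously negative somewhere.

*Step 1: a common negative point gives a bad sequence.* Suppose that $|v|=1$ and $q_j(v)\le-2\delta<0$ for all $j$. Consider the points
$$t=k^4,\qquad b=(k^2-k)v,\qquad u=b/t,\qquad z_j=0.$$
There $g=1-(1-1/k)^2\to0$. Uniformly on the balls of radius $\delta$ about these points,
$$|b|/\sqrt t=1-1/k+O(k^{-2}),\qquad b^{\mathsf T}P_jb/t\to1+q_j(v).$$
For large $k$, (4.3) therefore yields, on the whole ball,
$$g\ge1-|b|^2/t+\sum_j(\delta|s_j|^2-|s_j|^3)>0.$$

*Step 2: inequalities along a bad sequence.* Conversely, take a bad sequence with radius $\delta$. We suppress its index and write $\varepsilon\to0$ for the value of $g$. Since $g$ is affine in $t$, decreasing $t$ by $\delta$ gives
$$\delta\Big(|u|^2+\sum_jw_j^*P_jw_j\Big)<\varepsilon.$$
Thus $u\to0$ and $w_j\to0$.

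Fix $j$ and $h=(\sigma,\eta)\in\mathbb C\times\mathbb C^N$. If $z_j$ is replaced by $z_j+\zeta h$ with $|\zeta|=1$, then $g$ changes by
$$Q_j(h)+\operatorname{Re}\big(A\zeta+3s_j\sigma^2\zeta^2+\sigma^3\zeta^3\big),\tag{4.4}$$
where $A$ does not depend on $\zeta$. For $|h|\le\delta$, this quantity exceeds $-\varepsilon$. Average it over $\zeta=\pm\zeta_0$ and, separately, over $\zeta_0$ times the three cube roots of unity. Choosing the phase $\zeta_0$ suitably in each case, we obtain
$$Q_j(h)-3|s_j||\sigma|^2>-\varepsilon,\tag{4.5}$$
$$Q_j(h)-|\sigma|^3>-\varepsilon.\tag{4.6}$$

With $h=(\delta,0)$, (4.5) shows that $s_j$ is bounded. Hence $z_j$ is bounded. If $z_j\ne0$, we may take $h=\delta z_j/|z_j|$ in (4.5). In all cases it follows that
$$Q_j(z_j)+\operatorname{Re}s_j^3\ \ge\ Q_j(z_j)-3|s_j|^3\ \ge\ -\varepsilon|z_j|^2/\delta^2.$$
Substitution in (4.2) gives
$$1-2\langle b,u\rangle+t|u|^2\le o(1).\tag{4.7}$$

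*Step 3: a bad sequence gives a common negative point.* With $\sigma=0$, (4.6) gives $t\ge-o(1)$. Since $u\to0$, (4.7) forces $|b|\to\infty$. Taking $h=\frac\delta2(1,b/|b|)$ in (4.6), we find
$$1+(t-2|b|)\frac{b^{\mathsf T}P_jb}{|b|^2}\ge-o(1).$$
Thus $t\ge2|b|-2-o(1)$, and eventually $t\ge|b|>0$. The vector $h=\frac\delta2(1,b/t)$ then has norm at most $\delta$. Inequality (4.6) and the equality case of (4.3) give
$$b^{\mathsf T}P_jb/t\le1-\delta/2+o(1).$$
On the other hand, (4.3) and (4.7) give $|b|^2/t\ge1-o(1)$. Subtracting, we see that eventually $q_j(b)<0$ for all $j$.

By (F1), $\mathrm{COR}_3$ is $\forall\mathbb R$-hard.

*Step 4: error bounds.* At any point with $g\le M$, where $M\ge0$, take $h=(-\rho,0)$ with $\rho=M+2$. The average of (4.4) over the cube roots of unity is $\rho^2-\rho^3<-M$. Hence there is a point of $X_0$ within distance $\rho$. By Remark 2.1(ii), the cubic (4.2) has a global Hölder error bound exactly when it is correct. Thus $\mathrm{HEB}_3$ is also $\forall\mathbb R$-hard, and Proposition 4.1 gives completeness. ∎

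The remaining reductions use a standard reformulation of (F2). Introduce a variable in $[0,1]$ for each product needed to compute the monomials of $p$. Then $p=0$ becomes a system of equations of degree at most two. Express each condition $v_i\in[0,1]$ by
$$v_i=v_i^2+(v_i')^2\tag{4.8}$$
with a new variable $v_i'$. In polynomial time we obtain a compact set $V\subset[-1,1]^L$, defined by equations $q_j=0$ of degree at most two, which projects onto the zero set of $p$ in its cube. Every coordinate of $\mathbb R^L$ occurs in an equation (4.8).

**Theorem 4.2.** *For every fixed $d\ge4$, $\mathrm{COR}_d$ and $\mathrm{HEB}_d$ are $\forall\exists\mathbb R$-complete. Hardness holds for sums of squares of quadratic polynomials with $X_0\neq\emptyset$.*

*Proof.* Start from (2.3). Multiplying $p$ by a new universally quantified variable preserves the truth value, so we may assume that $V\ne\emptyset$. Let $\pi$ be the projection onto the universally quantified coordinates, which we take to be the first $N$. Then (2.3) says that $\pi(V)=[0,1]^N$.

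Let $\hat q_j(t,w)=t^2q_j(w/t)$ be the homogenized equations. By (4.8), they force $w=0$ when $t=0$. Their common zero set is therefore $\{(t,tv):t\in\mathbb R,\ v\in V\}$. Let $G(x,x',t,t',w,r,a)$ be the sum of the squares of
$$x_i-x_i^2-(x_i')^2,\qquad w_i-tx_i\qquad(1\le i\le N),$$
$$\hat q_j(t,w)\ \text{ for all }j,\qquad t^2+(t')^2-1,\qquad t^2-a^2-r^2.$$
With one more variable $b$, put
$$g=G+(ab-1)^2.$$

The sublevel sets of $G$ are bounded. Indeed, the displayed polynomials bound $x,x',t,t',a,r$, and the homogenized equations (4.8) then bound $w$. Moreover, $X_0$ contains a point with any prescribed $b$ such that $|b|\ge1$: take $t=1$, $t'=0$, $w\in V$, $x=\pi(w)$, $a=1/b$, and suitable $x'$ and $r$. Hence $X_0\ne\emptyset$, and $d(\cdot,X_0)$ is bounded on each sublevel set of $g$. By Remark 2.1(ii) and Proposition 4.1, it remains to show that $g$ is correct exactly when (2.3) holds.

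Suppose that $\bar x\in[0,1]^N\setminus\pi(V)$. At a point of $X_0$ we have $a\ne0$, hence $t\ne0$, and hence $x\in\pi(V)$. Now take
$$x=\bar x,\quad x_i'=\sqrt{\bar x_i-\bar x_i^2},\quad t=r=0,\quad w=0,\quad t'=1,\quad a=1/k,\quad b=k.$$
At these points $g=k^{-4}$, while the distance to $X_0$ is at least $d(\bar x,\pi(V))>0$. So $g$ is incorrect.

Suppose instead that $\pi(V)=[0,1]^N$ and that there is a bad sequence. Along a subsequence, the coordinates other than $b$ converge to a zero $(x,x',t,t',w,r,a)$ of $G$. By Remark 2.1(i), $|b_k|\to\infty$, and so $a=0$. Put $\alpha_k=1/b_k$, and modify the limit point for large $k$ as follows.

- If $t\ne0$, then $r=\pm t$. Replace $(r,a)$ by $\big(\operatorname{sgn}(r)\sqrt{t^2-\alpha_k^2},\ \alpha_k\big)$.
- If $t=0$, then $w=0$, $r=0$ and $t'=\pm1$. Choose $v\in V$ with $\pi(v)=x$, and replace $(t,t',w,r,a)$ by $\big(\alpha_k,\ t'\sqrt{1-\alpha_k^2},\ \alpha_kv,\ 0,\ \alpha_k\big)$.

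Together with $b=b_k$, this gives points of $X_0$ whose distance from the corresponding terms of the bad sequence tends to zero. This contradiction shows that $g$ is correct. ∎

Theorems 4.1 and 4.2 concern all problems with a given constraint. The last result concerns an individual problem.

**Theorem 4.3.** *Consider affine vector variational inequalities with rational data and one cubic constraint, where the numbers of variables and criteria are part of the input. Under the promise that the problem is type I LP well-posed and has a unique solution, deciding generalized type I LP well-posedness is $\forall\mathbb R$-complete.*

*Proof.* The set $E$ in (3.1) is closed and $\Omega\ne\emptyset$. Hence generalized type I well-posedness fails exactly when, for every $R\ge1$, some $x\in E$ satisfies $|x|\ge R$ and $g(x)\le1/R$. Since $E$ has an existential description, Lemma 4.1 gives membership in $\forall\mathbb R$.

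For hardness, take the set $V$ associated with the existential problem in (F2), and enclose $[-1,1]^L$ in a rational simplex. Pass to barycentric coordinates $\mu\in\mathbb R^{L+1}$ and homogenize with $\sum\mu_i$. This gives quadratic forms $q(\mu)=(\mu^{\mathsf T}A_j\mu)_{j=1}^m$ that have a common zero on the standard simplex if and only if $V\ne\emptyset$.

We use $F_\lambda$, $\gamma$ and $g^\circ$ from Example 3.1. On the space of $(x,w,v)\in\mathbb R^3\times\mathbb R^{L+1}\times\mathbb R^m$, take the constraint $g=g^\circ(x)+|v|^2$ and the affine criteria
$$(F_1(x),\,w,\,v),\qquad\big(F_0(x),\ w-\mathbf e_i,\ v-(\mathbf e_i^{\mathsf T}A_jw)_j\big)\quad(1\le i\le L+1),$$
where the $\mathbf e_i$ are the coordinate vectors. Giving them the weights $\lambda$ and $\mu_i$, we find
$$E=\Big\{(\gamma(\lambda),\mu,q(\mu)):0<\lambda\le1,\ \mu\ge0,\ \sum\mu_i=1-\lambda\Big\}.$$
On $E$ we have $g=2\lambda(1-\lambda)+|q(\mu)|^2$. So the unique solution is $(\gamma(1),0,0)$.

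The feasible set projects into $X_0^\circ$. By Example 3.1, a type I sequence has $\lambda\to1$, and hence $\mu\to0$. The promise is therefore satisfied.

A sequence in $E$ tends to infinity exactly when $\lambda\to0$. By compactness of the simplex and homogeneity of $q$, there is such a sequence with $g\to0$ exactly when $q$ has a zero on the standard simplex. Thus the problem is generalized type I LP well-posed if and only if $V=\emptyset$. ∎

**Remark 4.1.** Theorem 3.2 and the assertions about correctness in Theorems 4.1 and 4.2 also hold for $K=\{0\}$, with residual $|g|$. Indeed, the equation $g=0$ is correct exactly when both inequalities $g\le0$ and $-g\le0$ are correct. For the quartics of Theorem 4.2, the second inequality holds everywhere. For the cubic (4.2), the average of (4.4) over the fourth roots of unity, with $h=(\delta,0)$, is $\delta^2$. Every point with $g\ge-\delta^2$ is thus within distance $\delta$ of $\{g\ge0\}$, so $-g$ is always correct.

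**Remark 4.2.** (i) In the setting of Section 2, the type I criterion in [5, Theorem 3.3] also yields generalized type I well-posedness for all the dimensions and degrees listed in Theorem 3.2. This range cannot be enlarged, because the problem constructed in Theorem 3.1 satisfies the continuity hypotheses of that criterion.

(ii) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test identifies the cubic constraints for which this upgrade is valid. Unless $\forall\mathbb R=\forall\exists\mathbb R$, the test of Theorem 3.3 has no analogue for quartics given by an existential formula computable in polynomial time.
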